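\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[T1]{fontenc}
\usepackage[plain]{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Pag}{\Pi_{\mathrm{ag}}}
\newcommand{\Pnf}{\Pi_{\mathrm{nf}}}
\newcommand{\Psib}{\Pi_{\mathrm{sib}}}

\begin{document}

\title{Polynomial-Time Computation of Proper Equilibria for Rooted Agent Partitions in Pairwise Constant-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

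\begin{abstract}
Ganzfried recently showed that an exact proper equilibrium of the agent
normal form can be found in polynomial time in two-player zero-sum games
with perfect recall and rational data. Keeping perfect recall and rational
data, we extend this theorem to more solution concepts and more games.
We let an agent control any \emph{rooted} block of information sets, meaning
a connected piece of a player's decision tree that hangs from one sequence.
For every partition into rooted blocks, we compute an exact proper
equilibrium of the game among the agents in deterministic polynomial time.
This holds for constant-sum games with any number of players and pairwise
payoffs, and for two-player games of sequence-form rank one. The resulting
concepts include agent-form properness, normal-form properness, and a strict
refinement of the former. For general pairwise payoffs the problem is
PPAD-complete, which settles the complexity of extensive-form proper
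equilibrium in two-player general-sum games. Finally, we show that
rootedness cannot simply be dropped. In two-player zero-sum games, assigning
one player's first and second moves to two different agents makes the problem
CLS-hard, when the accuracy is specified in binary.
\end{abstract}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.22\textwidth}>{\raggedright\arraybackslash}p{0.21\textwidth}>{\raggedright\arraybackslash}p{0.22\textwidth}>{\raggedright\arraybackslash}p{0.26\textwidth}@{}}
\toprule
\textbf{An agent controls} & \textbf{Two-player zero-sum} &
\textbf{Pairwise constant-sum, or two-player rank one} &
\textbf{Two-player general-sum}\\
\midrule
A whole player & Polynomial~\cite{MS08} & \textbf{Polynomial} & PPAD-complete~\cite{Zhang26}\\
One information set & Polynomial~\cite{Ganzfried26} & \textbf{Polynomial} & \textbf{PPAD-complete}\\
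A rooted block & \textbf{Polynomial} & \textbf{Polynomial} & \textbf{PPAD-complete}\\
An arbitrary block & \textbf{CLS-hard} & \textbf{CLS-hard} & PPAD-hard~\cite{CDT09}\\
\bottomrule
\end{tabular}
\caption{Complexity of finding a proper equilibrium among agents in
extensive-form games with perfect recall and rational data. Bold results
follow from Theorems~\ref{thm:main} and~\ref{thm:hard}.}
\label{tab:results}
\end{table}

\section{Introduction}

A proper equilibrium~\cite{Myerson78} is a limit of completely mixed profiles
in which a costlier mistake is far less likely than a cheaper one. To apply
this principle to a sequential game, one must decide which mistakes are
compared. The normal form treats a player as one decision maker and compares
all of her plans. The agent normal form places a separate decision maker at
every information set and compares only the actions available there. Its
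proper equilibria are called \emph{extensive-form proper}. In two-player
zero-sum games, Miltersen and S{\o}rensen~\cite{MS08} gave a polynomial-time
algorithm for the first concept, and Ganzfried~\cite{Ganzfried26} gave one for
the second.

These are the two extreme cases of one model. Divide each player's information
sets among agents who share her payoff and tremble independently. An agent
ranks all plans for the information sets it controls, and it anticipates the
trembles of the other agents. For example, an agent might plan a few moves
ahead from a given point, or choose the player's responses to all signals that
can follow her last move. Intermediate divisions make new predictions. One of
them strictly refines extensive-form properness, and others can exclude every
equilibrium selected by either extreme (Section~\ref{sec:examples}).

Since both extremes are tractable in zero-sum games, one might expect the same
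of every division. We show that this expectation is correct for divisions into
rooted blocks, and that the unrestricted problem is CLS-hard.

\paragraph{Contributions.}
We prove three results for games with perfect recall and rational data.
(i)~For every rooted partition, an \emph{exact} proper equilibrium is computable
in polynomial time in $n$-player constant-sum games with pairwise payoffs, and
in two-player games of sequence-form rank one. The main theorem
of~\cite{Ganzfried26} is the case of singleton blocks and two zero-sum players.
(ii)~For rooted partitions and general pairwise payoffs, the problem is
PPAD-complete. This covers two-player general-sum games, which
\cite{Ganzfried26} leaves untreated.
(iii)~With one block that is not rooted, the problem is CLS-hard, already for
three agents in a two-player zero-sum game.

The positive results rest on a perturbed polytope for a block. It has a linear
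description of quadratic size, although the agent may have exponentially many
plans. The hardness proof shows that ranking mistakes across different roots
forces the agents to solve a nonconvex stationarity problem.

\section{Algorithms for Related Refinements}
\label{sec:related}

Table~\ref{tab:results} compares our results with earlier ones. For games in
strategic form, proper equilibrium is in PPAD for two players~\cite{Sorensen12}
and for polymatrix games~\cite{HL18}. For two-player game trees, PPAD membership
is known for extensive-form perfect~\cite{FG17}, quasi-proper~\cite{HL21}, and
normal-form proper equilibrium~\cite{Zhang26}. Zhang et al.~\cite{Zhang26} also
place normal-form properness for multiplayer trees in $\mathrm{FIXP}_a$.
Regarding each agent as a player brings our problem on a game tree within that
result. This yields an approximation in $\mathrm{FIXP}_a$, but neither a rational
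equilibrium nor a polynomial-time or PPAD bound.

The closest work is that of Ganzfried~\cite{Ganzfried26}. He imposes the
geometric permutahedron of Kohlberg and Mertens~\cite{KM86} at each information
set and scales it by the predecessor's realization weight. We use his scaling
device and his extraction of limits of behavioral ratios. The underlying
stable-basis principle goes back to~\cite{FG17,FGS18}. For a larger block, the
permutahedron over pure plans has exponential dimension, and computing its
symbolic best response is \#P-hard~\cite{Zhang26}.

Zhang et al.~\cite{Zhang26} and Hou, Cao, and Dang~\cite{Hou26} showed that
normal-form properness can be enforced by ranking sequences instead of plans.
Lemma~\ref{lem:lift} is a quantitative form of their observation, which we prove
in the version we need. The former paper implements the ranking by a
best-response oracle, and the latter by lower bounds on sets of sequences.
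We implement it by the mixture polytope~\eqref{eq:block}, whose explicit
description can be scaled and composed along a decision tree.

At a fixed perturbation we use established methods: linear programming for
zero-sum polymatrix games~\cite{CCDP16}, bisection for rank-one
games~\cite{AGMSS21,GJM11}, and approximate fixed points~\cite{EY10}.
Ranking mistakes across decision makers is also the theme of Milgrom and
Mollner's extended proper equilibrium~\cite{MM21}. That concept differs from
ours, and we make no claim about its complexity.

\section{Game Model and Properness for Agent Partitions}
\label{sec:model}

There are $n\ge2$ players with perfect recall. Player $i$ has a finite set
$\calH_i$ of information sets, and $A(h)$ is the action set at $h$. We write
$\sigma(h)$ for the sequence of the player's own moves leading to $h$, and
$\varnothing$ for the empty sequence. A realization plan is a vector $r_i\ge0$
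with $r_i(\varnothing)=1$ and $\sum_a r_i(\sigma(h)a)=r_i(\sigma(h))$ for all
$h\in\calH_i$. A game $\Gamma$ is \emph{pairwise} if its expected payoffs are
\begin{equation}
 U_i(r)=\sum_{j\ne i}r_i^\top A_{ij}r_j .
 \label{eq:payoff}
\end{equation}
The input lists the information sets, their actions and predecessor sequences,
and the rational matrices $A_{ij}$. Its binary length is $L$.

Every explicit two-player game tree with perfect recall and rational payoffs
and chance probabilities can be put in this form in polynomial
time~\cite{KMS96}. So can a network of such games in which each player uses one
strategy against all her neighbors. We call $\Gamma$ \emph{constant-sum} if
$\sum_iU_i$ is constant; the individual pairs need not be. We say it has
\emph{rank one} if $n=2$ and $\rank(A_{12}+A_{21}^\top)\le1$.

An \emph{agent partition} $\Pi$ divides each $\calH_i$ into nonempty blocks.
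The agent of a block $K\subseteq\calH_i$ has pure strategy set
$\calS_K=\prod_{h\in K}A(h)$ and payoff $U_i$. A strategy $s\in\calS_K$
\emph{agrees with} a sequence $\tau$ if it chooses every move that $\tau$ makes
in $K$. Independent mixed strategies $\mu=(\mu_K)$ induce the realization plans
\[
 r_i(\tau)=\prod_{K\subseteq\calH_i}\mu_K\{s:s\text{ agrees with }\tau\}.
\]
If $\mu$ is completely mixed, it induces the behavior
$b_h(a)=r_i(\sigma(h)a)/r_i(\sigma(h))$. Let $V_K(s;\mu)$ be the payoff of agent
$K$ from $s$ when all other agents follow $\mu$.

\begin{definition}[$\Pi$-properness]\label{def:proper}
For $0<\eta<1$, a profile $\mu$ is \emph{$\eta$-proper} if it is completely mixed
and, for all $K\in\Pi$ and $s,s'\in\calS_K$,
\[
 V_K(s;\mu)<V_K(s';\mu)\quad\Longrightarrow\quad\mu_K(s)\le\eta\,\mu_K(s').
\]
A \emph{$\Pi$-proper equilibrium} is a limit of behavioral profiles induced by
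$\eta_k$-proper profiles with $\eta_k\downarrow0$.
\end{definition}

The partition $\Pag$ into singletons gives extensive-form proper equilibrium.
The partition $\Pnf$ with one block per player gives normal-form proper
equilibrium, expressed in behavior strategies.

\begin{definition}[Rooted partition]
Let $\Sigma_K=\{\sigma(h)a:h\in K,\ a\in A(h)\}$. A block $K$ is \emph{rooted} if
$\{\sigma(h):h\in K\}\setminus\Sigma_K$ consists of a single sequence $\rho_K$,
its root. A partition is rooted if all its blocks are.
\end{definition}

Both $\Pag$ and $\Pnf$ are rooted. So is the \emph{sibling partition} $\Psib$,
which groups a player's information sets by their predecessor sequence.

\begin{theorem}\label{thm:main}
Given a pairwise game $\Gamma$ with perfect recall and rational data, and a
rooted partition $\Pi$, consider the problem of computing a $\Pi$-proper
equilibrium.
\begin{enumerate}
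\item[(a)] If $\Gamma$ is constant-sum or has rank one, the problem is solvable
deterministically in time polynomial in $L$.
\item[(b)] In general the problem is in PPAD. It is PPAD-hard already for two
players with one information set each.
\end{enumerate}
In both cases the output $b^*$ is a Nash equilibrium of $\Gamma$, with exact
rational probabilities of polynomial length at all information sets. It comes
with a rational $\eps_0>0$ and a profile $b(\eps)$ of rational functions on
$(0,\eps_0]$, of polynomial total length, that tends to $b^*$ as
$\eps\downarrow0$. For each $\eta\in(0,1)$ and all sufficiently small $\eps$, the
profile $b(\eps)$ is induced by an $\eta$-proper profile. If $\Pi=\Pag$, then
$b(\eps)$ is $\eps$-proper for every $0<\eps\le\eps_0$.
\end{theorem}

Membership in PPAD means that the problem reduces in polynomial time to a PPAD
problem. It does not assert that properness of a given profile is easy to verify.

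\begin{theorem}\label{thm:hard}
The following problem is CLS-hard. Given an explicit two-player zero-sum game
tree with perfect recall and rational data, an agent partition $\Pi$, and a
rational $\delta>0$ in binary, find a behavioral profile within
$\ell_\infty$-distance $\delta$ of a $\Pi$-proper equilibrium. Hardness holds even
if player~1 moves at most twice, player~2 moves once, and the three blocks of
$\Pi$ are player~1's first move, player~1's second move, and player~2.
\end{theorem}

\paragraph{Local Plans.}
Until Section~\ref{sec:hard}, the partition is rooted. Every sequence in
$\Sigma_K$ then consists of $\rho_K$ followed by moves in $K$, and $\rho_K$ itself
has no move in $K$. On the coordinates $\{\rho_K\}\cup\Sigma_K$ define
\[
 C_K=\Bigl\{x\ge0:\sum_a x(\sigma(h)a)=x(\sigma(h))\ \ (h\in K)\Bigr\},\qquad
 X_K=\{x\in C_K:x(\rho_K)=1\}.
\]
Let $\chi_s\in X_K$ be the indicator vector of the sequences with which $s$
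agrees. By Kuhn's theorem, $X_K$ is the convex hull of these vectors. The
\emph{local plan} of $\mu_K$ is $x_K=\sum_s\mu_K(s)\chi_s$. Write $\tau|K$ for the
longest prefix of $\tau$ in $\Sigma_K$, and put $\tau|K=\rho_K$ if there is none.
Then
\begin{equation}
 r_i(\tau)=\prod_{K\subseteq\calH_i}x_K(\tau|K),
 \qquad\text{so that}\qquad
 r_i(\tau)=r_i(\rho_K)\,x_K(\tau)\quad(\tau\in\Sigma_K).
 \label{eq:product}
\end{equation}
With the other local plans fixed, $U_i$ is therefore a linear function
$v_K^\top x_K$, and $V_K(s;\mu)=v_K^\top\chi_s$. The vector $v_K$ depends on the
other agents only through their local plans.

\section{Geometric Perturbations of a Block}
\label{sec:geometry}

Fix a block $K$ and $0<\eps<1$. Put $N=|\Sigma_K|$ and
$S_N(\eps)=\sum_{k<N}\eps^k$. Let $P_N(\eps)$ be the convex hull of the coordinate
permutations of $(1,\eps,\dots,\eps^{N-1})/S_N(\eps)$, indexed by $\Sigma_K$.
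For $\tau\in\Sigma_K$, the face $X_K^\tau=\{x\in X_K:x(\tau)=1\}$ is the convex
hull of the vectors $\chi_s$ with $\chi_s(\tau)=1$. Define
\begin{equation}
 R_K(\eps)=\Bigl\{\sum_{\tau\in\Sigma_K}p_\tau x^\tau:\
 p\in P_N(\eps),\ x^\tau\in X_K^\tau\ \ (\tau\in\Sigma_K)\Bigr\}.
 \label{eq:block}
\end{equation}
In words, the agent draws a sequence from a distribution in the permutahedron,
and then plays any plan that agrees with it. Every point of $R_K(\eps)$ is
strictly positive, because $x(\tau)\ge p_\tau>0$. For a singleton block,
$R_K(\eps)$ is just $P_N(\eps)$, apart from the root coordinate.

Given a payoff vector $v$, define the loss of a strategy and of a sequence by
\[
 \ell(s)=\max_{x\in X_K}v^\top x-v^\top\chi_s,\qquad
 d(\tau)=\min\{\ell(s):\chi_s(\tau)=1\}.
\]
Call $x\in X_K$ \emph{$\delta$-ranked for $v$} if it is strictly positive and
$x(\tau)\le\delta x(\tau')$ for all $\tau,\tau'\in\Sigma_K$ with
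$d(\tau)>d(\tau')$.

\begin{lemma}[Sequence ranking]\label{lem:rank}
Every maximizer of $v^\top x$ over $R_K(\eps)$ is $N\eps$-ranked for $v$.
If $K$ is a singleton, it is $\eps$-ranked.
\end{lemma}
\begin{proof}
Write the maximizer as $x=\sum_\omega p_\omega x^\omega$. All weights are
positive, so each $x^\omega$ is optimal in $X_K^\omega$. It is thus a mixture of
strategies of loss $d(\omega)$, and $p$ minimizes $\sum_\omega p_\omega d(\omega)$
over $P_N(\eps)$.

Suppose $d(\omega)>d(\tau')$. A minimizing vertex gives $\omega$ a smaller weight
than $\tau'$, since otherwise exchanging the two weights would improve it.
Hence $p_\omega\le\eps p_{\tau'}$ at all minimizing vertices, and by convexity
at $p$. This proves the singleton case.

In general, let $d(\tau)>d(\tau')$. If $x^\omega(\tau)>0$, some strategy of loss
$d(\omega)$ agrees with $\tau$, so $d(\omega)\ge d(\tau)>d(\tau')$. Therefore
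\[
 x(\tau)\le\sum_{\omega:\,d(\omega)>d(\tau')}p_\omega
 \le N\eps\,p_{\tau'}\le N\eps\,x(\tau').\qedhere
\]
\end{proof}

The next lemma converts a ranking of sequences into a ranking of all pure
strategies, without changing the local plan; compare~\cite{Hou26,Zhang26}.

\begin{lemma}[Lifting]\label{lem:lift}
Let $0<\eta<1$, $J=|\calS_K|$, $\beta=\eta/(2J)$, and
$\delta=\min\{1/(2N),\beta^{J+1}\}$. If $x$ is $\delta$-ranked for $v$, then $x$ is
the local plan of a completely mixed $\mu$ such that
$\mu(s)\le\eta\mu(s')$ whenever $\ell(s)>\ell(s')$.
\end{lemma}
\begin{proof}
Define values and local costs by backward induction:
\[
 \val(\tau)=v(\tau)+\sum_{h\in K:\,\sigma(h)=\tau}\max_a\val(\sigma(h)a),\qquad
 c(\sigma(h)a)=\max_{a'}\val(\sigma(h)a')-\val(\sigma(h)a).
\]
Telescoping gives $\ell(s)=\sum_{\tau\in\Sigma_K}c(\tau)\chi_s(\tau)$. Every
information set has an action of cost zero, so $d(\tau)$ is the total cost of
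the prefixes of $\tau$ in $\Sigma_K$, including $\tau$ itself. Call $\tau$ a
\emph{mistake} if $c(\tau)>0$. Call $s$ \emph{simple} if the mistakes with which
it agrees form a chain in the prefix order. If $s$ is simple and $\ell(s)>0$,
its last mistake $\tau$ satisfies $d(\tau)=\ell(s)$.

\emph{Step 1: a small weight on every strategy.}
Let $j(s)\in\{1,\dots,J\}$ be the number of distinct loss values that are at
most $\ell(s)$. Put
\[
 m(s)=\min\{x(\tau):\tau\in\Sigma_K,\ d(\tau)\le\ell(s)\},\qquad
 f_s=\beta^{j(s)}m(s)>0.
\]
The minimum is over a nonempty set, since some sequence has loss zero. If
$\chi_s(\tau)=1$, then $f_s\le\beta x(\tau)$, and this includes $\tau=\rho_K$.
Since $J\beta\le1/2$, the remainder $x'=x-\sum_sf_s\chi_s$ lies in $C_K$ and
satisfies $x/2\le x'\le x$.

\emph{Step 2: the remainder is carried by simple strategies.}
Suppose a mistake $\omega$ properly extends $\tau\in\Sigma_K$. Then
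$d(\omega)>d(\tau)$, so $x(\omega)\le\delta x(\tau)$. The same inequality holds
for $\tau=\rho_K$, by comparing $\omega$ with a sequence of loss zero. In both
cases
\begin{equation}
 x'(\omega)\le2\delta x'(\tau)\le x'(\tau)/N.
 \label{eq:rare}
\end{equation}
Working from longer to shorter $\tau$, we construct a random assignment of
actions to the information sets of $K$ that follow $\tau$. It will select each
proper extension $\omega$ of $\tau$ with probability $x'(\omega)/x'(\tau)$, and
its selected mistakes will always form a chain.

Each $h\in K$ with $\sigma(h)=\tau$ starts a branch. In that branch, draw $a$
with probability $x'(\sigma(h)a)/x'(\tau)$, continue with the assignment already
built for $\sigma(h)a$, and choose arbitrarily after the other actions. The
mistakes selected within one branch form a chain. By~\eqref{eq:rare} and a union
bound, the probabilities that the various branches select a mistake sum to at
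most one. We can therefore couple the branches, keeping the distribution of
each, so that these events are disjoint. This completes the induction.

At $\tau=\rho_K$, multiplying by $x'(\rho_K)$ gives $x'=\sum_sg_s\chi_s$, where
$g\ge0$ is supported on simple strategies.

\emph{Step 3: the ranking.}
Let $\mu=f+g$. Then $\sum_s\mu(s)\chi_s=x$, and the root coordinate shows that
$\mu$ is a probability distribution. Suppose $\ell(s)>\ell(s')$. We have
$j(s)>j(s')$ and $m(s)\le m(s')$, so $f_s\le\beta f_{s'}$. If $g_s>0$, the last
mistake $\tau$ of $s$ has $d(\tau)=\ell(s)>\ell(s')$, and hence
\[
 g_s\le x(\tau)\le\delta\,m(s')=\delta\beta^{-j(s')}f_{s'}\le\beta f_{s'}.
\]
Thus $\mu(s)\le2\beta f_{s'}\le\eta\mu(s')$.
\end{proof}

\begin{lemma}[Approximation of local plans]\label{lem:dense}
Every $x\in X_K$ is a limit of points $x(\eps)\in R_K(\eps)$ as
$\eps\downarrow0$.
\end{lemma}
\begin{proof}
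The set $R_K(\eps)$ is convex. Indeed, in the variables $y^\tau=p_\tau x^\tau$
its constraints read $y^\tau\in C_K$, $y^\tau(\tau)=y^\tau(\rho_K)=p_\tau$, and
$p\in P_N(\eps)$. So it suffices to treat $x=\chi_s$. Choose $\tau\in\Sigma_K$
with $\chi_s(\tau)=1$, set $x^\tau=\chi_s$, and give $\tau$ the weight
$1/S_N(\eps)$, which tends to one.
\end{proof}

\subsection{Two Separating Examples}
\label{sec:examples}

\paragraph{A Strict Refinement of Extensive-Form Properness.}
Every $\Psib$-proper equilibrium is extensive-form proper. In a sibling block,
the agent's payoff is additive over its information sets, and $b_h$ is the
marginal of $\mu_K$ at $h$. If $a$ is worse than $a'$ at $h$, then replacing $a$
by $a'$ is a one-to-one map on the strategies that choose $a$, and it strictly
improves each of them. Summing the inequalities of Definition~\ref{def:proper}
gives $b_h(a)\le\eta b_h(a')$.

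The converse fails in a zero-sum game. Chance sends player~1 to $h_1$ or $h_2$
with equal probability, where she chooses $G$ or $B$. Player~2 observes nothing
and names one of the two sets. Player~1 pays him~$2$ if he names the set reached
and she plays $B$. Let $t_j$ be the probability of $B$ at $h_j$, and $q$ the
probability of naming $h_1$. Then
\[
 U_1=-qt_1-(1-q)t_2.
\]
Taking $t_1=t_2=\eta/2$ shows that every $q\in(0,1)$ occurs in an extensive-form
proper equilibrium. Now use $\Psib$, and suppose $q$ tends to a limit above
$1/2$. Both plans with $B$ at $h_1$ are eventually worse than $(G,B)$, so
$t_1\le2\eta t_2$. Naming $h_1$ is then strictly worse for player~2, which forces
$q\to0$, a contradiction. By symmetry, $\Psib$-properness selects $q=1/2$.

\paragraph{A Partition That Disagrees with Both Extremes.}
The next game is a zero-sum variant of Mertens's example~\cite{Mertens95}.
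Without observing the other, each player chooses $\mathrm{Out}$ or
$\mathrm{In}$, and after $\mathrm{In}$ chooses $G$ or $B$. A player who chooses
$B$ pays the other~$1$ if the other is $\mathrm{Out}$, and~$2$ otherwise. With
$p_i=b_i(\mathrm{In})$ and $t_i=b_i(B\mid\mathrm{In})$,
\[
 U_1=-p_1t_1(1+p_2)+p_2t_2(1+p_1).
\]
Against completely mixed play, $(\mathrm{In},G)$ is the unique best plan. With
one block per player, the limit therefore has $p_1=p_2=1$. With singleton
blocks, positive limits for both $p_1$ and $p_2$ would eventually require
$p_2t_2\ge t_1(1+p_2)$ and $p_1t_1\ge t_2(1+p_1)$. These imply $t_2>t_1>t_2$, so
some player stays out.

Let chance publicly select one of two copies of this game. Use one block per
player in the first copy and singleton blocks in the second. This partition is
rooted, and none of its proper equilibria is $\Pag$-proper or $\Pnf$-proper.

\section{A Polynomial-Size Polytope for Rooted Partitions}
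\label{sec:polytope}

For each player impose $r_i(\varnothing)=1$ and $r_i\ge0$. For each block
$K\subseteq\calH_i$, with $N=|\Sigma_K|$, introduce vectors $y^\tau\in C_K$ and
numbers $Z_{\tau k}\ge0$, where $\tau\in\Sigma_K$ and $0\le k<N$. Require
\begin{subequations}\label{eq:EF}
\begin{align}
 \sum_kZ_{\tau k}&=r_i(\rho_K) &&(\tau\in\Sigma_K),\\
 \sum_\tau Z_{\tau k}&=r_i(\rho_K) &&(0\le k<N),\\
 S_N(\eps)\,y^\tau(\rho_K)&=\sum_k\eps^kZ_{\tau k} &&(\tau\in\Sigma_K),\\
 y^\tau(\tau)&=y^\tau(\rho_K) &&(\tau\in\Sigma_K),\\
 r_i(\omega)&=\sum_\tau y^\tau(\omega) &&(\omega\in\Sigma_K).
\end{align}
\end{subequations}

\begin{lemma}[Extended formulation]\label{lem:EF}
The feasible vectors $r_i$ are exactly the realization plans induced
through~\eqref{eq:product} by arbitrary choices of $x_K\in R_K(\eps)$. They are
strictly positive, and all variables lie in $[0,1]$.
\end{lemma}
\begin{proof}
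Suppose $r_i(\rho_K)>0$. By the Birkhoff--von Neumann theorem, the first three
equations hold for some $Z\ge0$ exactly when the numbers
$p_\tau=y^\tau(\rho_K)/r_i(\rho_K)$ form a point of $P_N(\eps)$. The fourth says
that $x^\tau=y^\tau/y^\tau(\rho_K)$ lies in $X_K^\tau$. The fifth says that
$r_i=r_i(\rho_K)\sum_\tau p_\tau x^\tau$ on $\Sigma_K$. Thus the block's
constraints are solvable exactly when $r_i=r_i(\rho_K)x_K$ on $\Sigma_K$ for some
$x_K\in R_K(\eps)$. In that case $r_i$ is positive on $\Sigma_K$, and no variable
of the block exceeds $r_i(\rho_K)$.

A root is either empty or belongs to $\Sigma_{K'}$ for a block $K'$ with a
shorter root. Induction on the length of the root finishes the proof.
\end{proof}

Collect the variables of all players in a vector $z$ with $m$ coordinates, where
$m=O(n+\sum_K|\Sigma_K|^2)$. The feasible set is a nonempty polytope
\[
 \calZ_\eps=\{z\ge0:E(\eps)z=e\}\subseteq[0,1]^m,
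\]
and it is a product over the players. The entries of $E(\eps)$ are integer
polynomials of degree less than $\max_K|\Sigma_K|$.

\section{From Restricted Equilibria to Properness}
\label{sec:restricted}

Let $\Gamma_\eps$ be the game with payoffs~\eqref{eq:payoff} in which each of the
$n$ players is confined to her factor of $\calZ_\eps$.

\begin{lemma}[Properness of restricted equilibria]\label{lem:proper}
Fix $0<\eta<1$. For all sufficiently small $\eps$, the behavior in every Nash
equilibrium of $\Gamma_\eps$ is induced by an $\eta$-proper profile. If
$\Pi=\Pag$, this behavior is $\eps$-proper for every $0<\eps<1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:EF}, a player may replace one local plan $x_K$ by any point of
$R_K(\eps)$ and keep the others. In equilibrium, each $x_K$ therefore maximizes
$v_K^\top x$ over $R_K(\eps)$, and Lemma~\ref{lem:rank} applies. This proves the
assertion for $\Pag$.

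The threshold in Lemma~\ref{lem:lift} does not depend on $v$. For small $\eps$ we
can thus lift every $x_K$ to a mixed strategy $\mu_K$ that is ranked according
to $v_K$. Lifting preserves all local plans, and hence all vectors $v_K$. The
resulting profile is $\eta$-proper and induces the same realization plans.
\end{proof}

Let $M$ be the matrix with blocks $A_{ij}$, with zeros in the diagonal blocks and
in all auxiliary coordinates. After scaling the payoffs, we may assume $M$ is
integral. Since $(z')^\top Mz=\sum_iU_i(r_i',r_{-i})$, a point $z$ is an
equilibrium of $\Gamma_\eps$ exactly when it maximizes $z'\mapsto(z')^\top Mz$
over $\calZ_\eps$.

It is convenient to allow an additional linear term. For a nonempty rational
polytope $\calZ=\{z\ge0:Ez=e\}$ and rational $M,q$, define
\[
 \gap(z)=\max_{z'\in\calZ}(z'-z)^\top(Mz+q)\qquad(z\in\calZ),
\]
and consider the linear system
\begin{equation}
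 Ez=e,\qquad E^\top\alpha-u=Mz+q,\qquad z,u\ge0.
 \label{eq:linear}
\end{equation}
By LP duality, its solutions satisfy
\begin{equation}
 z^\top u=e^\top\alpha-z^\top(Mz+q)\ \ge\ \gap(z)\ \ge\ 0,
 \label{eq:gap}
\end{equation}
and for each $z\in\calZ$ a dual optimal $\alpha$ makes the first inequality tight.
Call a solution \emph{complementary} if $z^\top u=0$. The points of gap zero are
exactly the $z$-parts of complementary solutions. They exist, because they are
the fixed points of the continuous map that projects $z+Mz+q$ onto $\calZ$.

\begin{lemma}[Rounding]\label{lem:round}
From $E,e,M,q$ one can compute in polynomial time a rational $\gamma\in(0,1]$
such that any rational $z\in\calZ$ with $\gap(z)\le\gamma$ can be converted in
polynomial time into a complementary solution.
\end{lemma}
\begin{proof}
Extend $z$ to a solution of~\eqref{eq:linear} with $z^\top u\le\gamma$. For each of
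the $m$ indices $j$, select the smaller of $z_j$ and $u_j$. The selected variables
sum to at most $m\sqrt\gamma$. Minimize their sum subject to~\eqref{eq:linear}.
By determinant bounds~\cite{Schrijver86}, the minimum is either zero or at least
$1/D$, for a computable integer $D$ of polynomial length that does not depend on
the selection. With $\gamma=(2mD)^{-2}$ the minimum is zero, so the minimizer is
complementary.
\end{proof}

\begin{lemma}[One fixed perturbation]\label{lem:solve}
For rational $\eps\in(0,1)$ given in binary, finding an exact equilibrium of
$\Gamma_\eps$ is in PPAD. It takes polynomial time if $\Gamma$ is constant-sum or
has rank one.
\end{lemma}
\begin{proof}
Take $\calZ=\calZ_\eps$ and $q=0$.

\emph{Constant sum.} The total payoff $z^\top Mz$ equals a known constant $W$ on
$\calZ$. By~\eqref{eq:gap}, complementarity is the linear equation
$e^\top\alpha=W$, so one LP suffices.

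\emph{Rank one.} We use the bisection method of~\cite{AGMSS21,GJM11}, and give the
details because our polytopes may be degenerate. Write $M=M_0+ca^\top$, with
$M_0$ skew-symmetric and $a,c$ rational. For a scalar $\lambda$, consider
\eqref{eq:linear} with $M_0z+\lambda c$ in place of $Mz+q$. For fixed $\lambda$,
complementarity is the linear equation $e^\top\alpha=\lambda c^\top z$. The
complementary solutions thus form a nonempty polyhedron, and an LP finds one.
We need one with $a^\top z=\lambda$.

Start with $\lambda^\pm=\pm\Lambda$, where $\Lambda=\|a\|_1+1$. Bisect, maintaining
a solution with $a^\top z\ge\lambda^-$ at $\lambda^-$ and a solution with
$a^\top z\le\lambda^+$ at $\lambda^+$. Let $F^-$ be the polyhedron of all
$(\lambda,z,\alpha,u)$ that satisfy the modified system~\eqref{eq:linear},
$|\lambda|\le\Lambda$, and $a^\top z\ge\lambda$, and whose $z$ and $u$ vanish
wherever those of the first solution do. Define $F^+$ from the second solution,
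with $a^\top z\le\lambda$. All points of $F^\pm$ are complementary.

The projections of $F^\pm$ onto $\lambda$ are closed intervals containing
$\lambda^\pm$. Their endpoints have denominators at most some $D$ of polynomial
length, independent of the zero patterns. After polynomially many steps,
$\lambda^+-\lambda^-<D^{-2}$, so the intervals intersect. One more LP finds points
of $F^-$ and $F^+$ with the same $\lambda$. A convex combination of them is
complementary and has $a^\top z=\lambda$.

\emph{General payoffs.} For $y\in[0,1]^m$, let $T(y)$ be the Euclidean projection
of $y+My$ onto $\calZ$. This map is exactly computable in polynomial
time~\cite{KTK80} and is $\|I+M\|_2$-Lipschitz. For polynomial-time computable
self-maps of a cube with Lipschitz constants of polynomial bit length, finding
$y$ with $\|T(y)-y\|_\infty\le\delta$ is in PPAD, with $\delta$ in
binary~\cite{EY10}. Put $z=T(y)$. The projection inequality
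$(z'-z)^\top(y+My-z)\le0$ gives
\[
 (z'-z)^\top Mz\le(z'-z)^\top(I+M)(z-y)\le m\,\|I+M\|_2\,\delta
 \qquad(z'\in\calZ).
\]
Choose $\delta$ to make this at most $\gamma$, and apply Lemma~\ref{lem:round}.
\end{proof}

\section{Exact Limit Extraction}
\label{sec:limit}

The threshold in Lemma~\ref{lem:lift} can be doubly exponentially small, but we
never compute at that scale. It is enough to solve one restricted game and
continue its solution to all smaller $\eps$. We adapt the stable-basis argument
of~\cite{FG17,FGS18,Ganzfried26} to our complementarity system.

Take~\eqref{eq:linear} with $E=E(\eps)$ and $q=0$, and split $\alpha$ into two
nonnegative parts. The system becomes
\begin{equation}
 G(\eps)w=g,\qquad w\ge0,
 \label{eq:standard}
\end{equation}
with integer polynomial entries. Suppose $[G\mid g]$ has $R$ rows, degrees at
most $D$, and coefficients of absolute value at most $C$, where $C\ge1$.
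Following~\cite{Ganzfried26}, set
\begin{equation}
 H=R!\,\bigl((D+1)C\bigr)^R,\qquad\eps_0=1/(2H+2).
 \label{eq:eps0}
\end{equation}
Both numbers have polynomial length. A minor of $[G\mid g]$ has integer
coefficients bounded by $H$. If it is not the zero polynomial, its lowest-order
term dominates the rest on $(0,\eps_0]$, because $H\eps/(1-\eps)<1$ there. Each
minor is thus identically zero or has one nonzero sign throughout this interval.

\begin{lemma}[Persistent equilibrium]\label{lem:persist}
From a rational equilibrium of $\Gamma_{\eps_0}$ one can compute in polynomial
time rational functions $b_h(a;\eps)$ that give the behavior in an equilibrium of
$\Gamma_\eps$ for every $0<\eps\le\eps_0$. Their limits as $\eps\downarrow0$ exist,
are rational, and are computable in polynomial time.
\end{lemma}
\begin{proof}
Extend the equilibrium to a complementary solution of~\eqref{eq:standard} at
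$\eps_0$. Fix its zero coordinates at zero, and compute a vertex of the resulting
polyhedron~\cite{Schrijver86}. Let $B$ be the support of this vertex. The columns
$G_B(\eps_0)$ are linearly independent, and $B$ contains at most one variable from
each pair $z_j,u_j$. Choose $|B|$ rows $I$ such that
$\Delta(\eps)=\det G_{I,B}(\eps)$ is nonzero at $\eps_0$.

Then $\Delta$ is nonzero throughout $(0,\eps_0]$. Every minor of $[G_B\mid g]$ of
order $|B|+1$ vanishes at $\eps_0$, so it vanishes identically. Hence
$G_B(\eps)w_B=g$ has a unique solution throughout the interval. Cramer's rule on
the rows $I$ expresses it as $w_j=N_j(\eps)/\Delta(\eps)$, where $N_j$ is a minor
of $[G\mid g]$ up to sign. These ratios are positive at $\eps_0$, and so remain
positive. Extended by zeros, they solve~\eqref{eq:standard} with support $B$.
This solution is complementary, and therefore gives an equilibrium of
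$\Gamma_\eps$.

The polynomials $N_j$ have degree at most $RD$ and coefficients bounded by $H$,
so evaluation and interpolation recover them in polynomial time. All realization
coordinates are positive and thus belong to $B$. Consequently
\begin{equation}
 b_h(a;\eps)=N_{\sigma(h)a}(\eps)\big/N_{\sigma(h)}(\eps)\in(0,1].
 \label{eq:ratio}
\end{equation}
Let $\eps^k$ be the lowest power in the denominator. Since the ratio is bounded,
the numerator contains no lower power. The limit is the quotient of the two
coefficients of $\eps^k$.
\end{proof}

\section{Algorithm and Consequences}
\label{sec:algorithm}

\begin{algorithm}[t]
\caption{Exact proper equilibrium for a rooted partition}
\label{alg:main}
\noindent\textbf{Input}: Pairwise game $\Gamma$ and rooted partition $\Pi$.\par
\noindent\textbf{Output}: A $\Pi$-proper equilibrium $b^*$.\par
\begin{algorithmic}[1]
\STATE Write the constraints~\eqref{eq:EF} for all blocks and form~\eqref{eq:standard}.
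\STATE Obtain $\eps_0$ from~\eqref{eq:eps0}.
\STATE Solve $\Gamma_{\eps_0}$ exactly by Lemma~\ref{lem:solve}.
\STATE Reduce the support and recover the functions~\eqref{eq:ratio} by Lemma~\ref{lem:persist}.
\STATE \textbf{return} their limits as $\eps\downarrow0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main}. All steps except the third take polynomial time,
so Lemma~\ref{lem:solve} gives both upper bounds. By Lemma~\ref{lem:persist},
$b(\eps)$ is an equilibrium of $\Gamma_\eps$ on all of $(0,\eps_0]$.
Lemma~\ref{lem:proper} gives the stated properness of this family. Choosing
$\eps_k\downarrow0$ small enough for $\eta_k=1/(k+1)$ shows that $b^*$ is
$\Pi$-proper.

To see that $b^*$ is a Nash equilibrium, fix a behavioral deviation of one
player. By Lemma~\ref{lem:dense}, its local plans are limits of points of the
sets $R_K(\eps)$. These points define a feasible deviation in $\Gamma_\eps$, which
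is not profitable against $b(\eps)$. By~\eqref{eq:product} and continuity, the
original deviation is not profitable against $b^*$.

Finally, a two-player game with one information set per player is a bimatrix
game. Its proper equilibria are Nash equilibria, and finding a Nash equilibrium
of a bimatrix game is PPAD-hard~\cite{CDT09}.
\end{proof}

Taking $\Pi=\Pag$ and $\Pi=\Psib$, and using Section~\ref{sec:examples}, gives
two direct improvements of~\cite{Ganzfried26}.

\begin{corollary}
For explicit two-player game trees with perfect recall and rational data,
computing an exact extensive-form proper equilibrium is PPAD-complete. If the
game is zero-sum, one can compute in polynomial time an exact extensive-form
proper equilibrium that also meets the strictly stronger requirement of
$\Psib$-properness.
\end{corollary}

\section{Hardness Without Rootedness}
\label{sec:hard}

If a block has several roots, the losses it compares are weighted by
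probabilities that another agent of the same player controls. We exploit this
dependence. Call a point $y$ of a polytope $P$ \emph{stationary} for a function
$\Phi$ if $\nabla\Phi(y)^\top(y'-y)\le0$ for all $y'\in P$. These are the KKT
points for maximizing $\Phi$ over $P$.

\subsection{A Game for Sums of Reciprocals}

Let $O$ be a finite set, $J\subseteq O$ a nonempty subset, and $w_j>0$ a rational
weight for each $j\in J$. Let $C$ be a rational matrix with $p$ rows and with
columns indexed by $O$. Put
\begin{equation}
 P=\Bigl\{y\ge0:\sum_{o\in O}y_o=1,\ Cy=0\Bigr\},\qquad
 \Phi(y)=\sum_{j\in J}\frac{w_j}{y_j}.
 \label{eq:recip}
\end{equation}
Assume that $P$ is nonempty and that $y_j>0$ for all $y\in P$ and $j\in J$.

Player~1 chooses $o\in O$. If $o\in J$, she then chooses $G$ or $B$ at an
information set $h_o$. Chance draws $k\in\{0,\dots,p\}$ uniformly, and player~2
observes only $k$.
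\begin{itemize}
\item If $k\ge1$, he chooses a sign, and player~1 receives that sign times
$(p+1)C_{ko}$.
\item If $k=0$, he names some $j\in J$. Player~1 pays $(p+1)/w_j$ if she played
$j$ and then $B$, and pays nothing otherwise.
\end{itemize}
The game is zero-sum and has perfect recall. The blocks of $\Pi$ are player~1's
first information set, the set $\{h_j:j\in J\}$, and $\calH_2$.

Let $y$ be the distribution of $o$, let $t_j$ be the probability of $B$ at $h_j$,
let $q_j$ be the probability of naming $j$, and let $\xi\in[-1,1]^p$ list the
expected signs. Then
\[
 U_1=\xi^\top Cy-\sum_{j\in J}y_jt_jq_j/w_j .
\]

\begin{lemma}[Properness forces stationarity]\label{lem:gadget}
In every $\Pi$-proper equilibrium of this game, the first move is distributed
according to a stationary point of $\Phi$ in $P$.
\end{lemma}
\begin{proof}
Take a sequence of $\eta$-proper profiles with $\eta\to0$, and mark limits by
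stars. The second agent loses $L_j=y_jq_j/w_j>0$ by choosing $B$ at $h_j$, and
these losses add. Hence $t^*=0$. If $L_j>L_{j'}$, every plan with $B$ at $h_j$ is
worse than the plan with $B$ only at $h_{j'}$. Therefore
\begin{equation}
 L_j>L_{j'}\quad\Longrightarrow\quad t_j\le2^{|J|}\eta\,t_{j'}.
 \label{eq:cross}
\end{equation}
The other two blocks are sibling blocks. By Section~\ref{sec:examples}, any of
their actions with positive limit probability is eventually a best action at its
information set.

Optimality of the signs gives $(\xi^*)^\top Cy^*=-\|Cy^*\|_1$. The first agent
could obtain zero in the limit by playing a point of $P$, so
$(\xi^*)^\top Cy^*\ge0$. Thus $y^*\in P$, and $y_j^*>0$ for all $j\in J$.

Player~2 gains $g_j=y_jt_j/w_j$ from naming $j$. Suppose $L_j^*>L_{j'}^*$. Then
\eqref{eq:cross} gives $g_j/g_{j'}\to0$, so $q_j^*=0$. This makes $L_j^*=0$, a
contradiction. All $L_j^*$ therefore equal one number $\theta$, which is positive
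because some $q_j^*$ is positive. It follows that
\[
 q_j^*=\theta w_j/y_j^*>0\qquad(j\in J).
\]
Far enough along the sequence, all gains $g_j$ must then be exactly equal. Call
their common value $g>0$; it varies along the sequence.

The first agent's payoff from $o$ is $(C^\top\xi)_o$, reduced by
$t_oq_o/w_o=gq_o/y_o$ if $o\in J$. Eventually $y^*$ is supported on its best
actions. Compare $y^*$ with any $y'\in P$. The terms involving $\xi$ vanish
exactly, since $Cy^*=Cy'=0$. Dividing what remains by $g$ gives
\[
 \sum_{j\in J}(y_j'-y_j^*)\,q_j/y_j\ge0 .
\]
In the limit, $\theta\sum_j(y_j'-y_j^*)w_j/(y_j^*)^2\ge0$, which is stationarity.
\end{proof}

\subsection{Reduction from Quadratic Programming}

Fearnley, Goldberg, Hollender, and Savani~\cite{FGHS24} proved that finding an
exact KKT point of a rational quadratic polynomial over $[0,1]^k$ is complete for
$\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. We move the concave part of such a
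polynomial into linear constraints and approximate the rest by reciprocals.
The first step uses Yarotsky's sawtooth approximation~\cite{Yarotsky17}, in a
polyhedral form related to that of Beach, Hildebrand, and Huchette~\cite{BHH22}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $f$ be the polynomial, negated if necessary so that we maximize. Put
$\gap_f(z)=\max_{z'\in[0,1]^k}\nabla f(z)^\top(z'-z)$. Apply
Lemma~\ref{lem:round} to the cube, written with slack variables. It suffices to
find a rational $z$ with $\gap_f(z)\le\gamma$, for a given $\gamma\in(0,1]$ of
polynomial length.

\emph{Step 1: removing the concave part.}
Let $\psi(x)=x(1-x)$. The identities
$\pm2z_iz_j=(z_i\pm z_j)^2-z_i^2-z_j^2$ and $-z_i^2=\psi(z_i)-z_i$ give, up to a
constant,
\[
 f(z)=\sum_j\beta_j(a_j^\top z)^2+c^\top z+\sum_i\kappa_i\psi(z_i),
 \qquad\beta_j>0,\quad\kappa_i\ge0 .
\]
Set $\kappa=1+\sum_i\kappa_i$, $\theta=\gamma/(4\kappa)$, and
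$\gamma'=\gamma\theta/8$. Let $d$ be the least positive integer with
$\kappa4^{-d}\le\gamma'$. Let $\mathcal D$ be the polytope of points $\zeta=(z,g)$
with $z\in[0,1]^k$ and
\[
 0\le g_{il}\le2\min\{g_{i,l-1},\,1-g_{i,l-1}\}\qquad(1\le l\le d),
\]
where $g_{i0}$ means $z_i$. Define
\[
 \lambda(\zeta)=c^\top z+\sum_i\kappa_i\sum_{l=1}^d4^{-l}g_{il},\qquad
 F(\zeta)=\sum_j\beta_j(a_j^\top z)^2+\lambda(\zeta).
\]

Let $\psi_d(x)$ be the maximum of $\sum_l4^{-l}g_{il}$ given $z_i=x$. Then
$\psi_0=0$ and
\[
 \psi_d(x)=\tfrac14\max\bigl\{g+\psi_{d-1}(g):0\le g\le2\min\{x,1-x\}\bigr\}.
\]
The function $\psi$ is a fixed point of this recursion. Indeed,
$g+\psi(g)=g(2-g)$ increases on $[0,1]$ and equals $4\psi(x)$ at the upper
endpoint. By induction, $|\psi_d-\psi|\le4^{-d-1}$ on $[0,1]$.

Suppose $\zeta^*=(z^*,g^*)\in\mathcal D$ satisfies
\begin{equation}
 \nabla F(\zeta^*)^\top(\zeta-\zeta^*)\le\gamma'\qquad(\zeta\in\mathcal D).
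 \label{eq:almost}
\end{equation}
Let $u$ be the gradient of $F$ with respect to $z$ at $\zeta^*$. For any $z$ in
the cube, use a maximizing $g$ in~\eqref{eq:almost}. Since
$\sum_l4^{-l}g^*_{il}\le\psi_d(z_i^*)$, we obtain
\[
 u^\top(z-z^*)+\sum_i\kappa_i\bigl(\psi_d(z_i)-\psi_d(z_i^*)\bigr)\le\gamma'.
\]
Replacing $\psi_d$ by $\psi$ costs at most $\gamma'$. Expanding $\psi$ at $z_i^*$
then yields
\[
 \nabla f(z^*)^\top(z-z^*)-\sum_i\kappa_i(z_i-z_i^*)^2\le2\gamma'.
\]
Substitute $z=z^*+\theta(z'-z^*)$, for an arbitrary $z'$ in the cube. This shows
that $\gap_f(z^*)\le2\gamma'/\theta+\kappa\theta=\gamma/2$.

\emph{Step 2: passing to reciprocals.}
Since $\mathcal D$ lies in a unit cube, summing absolute values of coefficients
gives a bound $\Lambda\ge1$ on all $|a_j^\top z|$ and on $|\lambda(\zeta)|$ over
$\mathcal D$. Put $t=\gamma'/\bigl(24\Lambda^3(1+\sum_j\beta_j)\bigr)$ and
\[
 \Phi(\zeta)=\sum_j\frac{\beta_j}{2t^2}
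 \Bigl(\frac1{1+t\,a_j^\top z}+\frac1{1-t\,a_j^\top z}\Bigr)
 +\frac1t\cdot\frac1{1-t\lambda(\zeta)} .
\]
The denominators $1\pm t\,a_j^\top z$ and $1-t\lambda(\zeta)$ lie in $[1/2,3/2]$ on
$\mathcal D$. Differentiation gives
\[
 \nabla\Phi(\zeta)=\sum_j\frac{\nabla\bigl(\beta_j(a_j^\top z)^2\bigr)}
 {\bigl(1-t^2(a_j^\top z)^2\bigr)^2}
 +\frac{\nabla\lambda}{\bigl(1-t\lambda(\zeta)\bigr)^2}.
\]
We have $|(1-x)^{-2}-1|\le6|x|$ for $|x|\le1/2$. Hence, for all
$\zeta,\zeta'\in\mathcal D$,
\[
 \bigl|(\nabla\Phi(\zeta)-\nabla F(\zeta))^\top(\zeta'-\zeta)\bigr|
 \le6t\Lambda\Bigl(4\Lambda^2\sum_j\beta_j+2\Lambda\Bigr)\le\gamma'.
\]
Every stationary point of $\Phi$ in $\mathcal D$ thus satisfies~\eqref{eq:almost}.

\emph{Step 3: embedding in a simplex.}
Let the affine functions $\varphi_1,\dots,\varphi_r$ be the denominators above
together with the slacks of all inequalities defining $\mathcal D$. The slacks
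include the coordinates of $\zeta$. Choose an integer $T$ of polynomial length
that bounds $\sum_i\varphi_i$ on $\mathcal D$, and set
\[
 y(\zeta)=\frac1T\Bigl(\varphi_1(\zeta),\dots,\varphi_r(\zeta),\
 T-\sum_i\varphi_i(\zeta)\Bigr).
\]
This affine map is injective, and $y(\zeta)\ge0$ exactly when
$\zeta\in\mathcal D$. Its image is an affine subspace of the hyperplane
$\sum_oy_o=1$. Within that hyperplane, Gaussian elimination describes the image
by homogeneous rational equations $Cy=0$. In the new coordinates, $\mathcal D$
and $\Phi$ have the form~\eqref{eq:recip}, with $J$ indexing the denominators.
Stationary points correspond under this change of coordinates.

Build the game of Lemma~\ref{lem:gadget}, which has polynomial size. Each of its
$\Pi$-proper equilibria encodes a point $z^*$ with $\gap_f(z^*)\le\gamma/2$. From
a profile within distance $\delta$ of that equilibrium, rescaling and truncation
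give a point $z\in[0,1]^k$ with $\|z-z^*\|_\infty\le T\delta$. The function
$\gap_f$ is a maximum of quadratics whose coefficients are bounded in terms of
those of $f$. It therefore has a computable Lipschitz constant $Q\ge1$ on the
cube, of polynomial length. Taking $\delta=\gamma/(2QT)$ gives
$\gap_f(z)\le\gamma$, as required.
\end{proof}

\paragraph{Scope and Limitations.}
Theorem~\ref{thm:main} bounds bit complexity and makes no claim of strong
polynomiality or practical speed. With three or more players it requires
pairwise payoffs. The algorithm outputs behavior; the mixed strategies of
Lemma~\ref{lem:lift} can have exponential support and appear only in the proof.
Payoff comparisons are unconditional, as in~\cite{Ganzfried26}, so they do not
require conditional optimality where chance prevents play from arriving.
Theorem~\ref{thm:hard} uses exponentially small $\delta$. It shows that
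unrestricted partitions are hard in the worst case, and it does not show that
every family of unrooted partitions is hard. The exact complexity for
unrestricted partitions of zero-sum game trees remains open, between
CLS-hardness and the $\mathrm{FIXP}_a$ bound implied by~\cite{Zhang26}.

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem{AGMSS21} B.~Adsul, J.~Garg, R.~Mehta, M.~Sohoni, and B.~von Stengel.
Fast algorithms for rank-1 bimatrix games. \emph{Operations Research}, 69(2), 2021.

\bibitem{BHH22} B.~Beach, R.~Hildebrand, and J.~Huchette.
Compact mixed-integer programming formulations in quadratic optimization.
\emph{Journal of Global Optimization}, 84, 2022.

\bibitem{CCDP16} Y.~Cai, O.~Candogan, C.~Daskalakis, and C.~Papadimitriou.
Zero-sum polymatrix games: A generalization of minmax.
\emph{Mathematics of Operations Research}, 41(2), 2016.

\bibitem{CDT09} X.~Chen, X.~Deng, and S.-H. Teng.
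Settling the complexity of computing two-player Nash equilibria.
\emph{Journal of the ACM}, 56(3), 2009.

\bibitem{EY10} K.~Etessami and M.~Yannakakis.
On the complexity of Nash equilibria and other fixed points.
\emph{SIAM Journal on Computing}, 39(6), 2010.

\bibitem{FG17} G.~Farina and N.~Gatti.
Extensive-form perfect equilibrium computation in two-player games. In \emph{AAAI}, 2017.

\bibitem{FGS18} G.~Farina, N.~Gatti, and T.~Sandholm.
Practical exact algorithm for trembling-hand equilibrium refinements in games.
In \emph{NeurIPS}, 2018.

\bibitem{FGHS24} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani.
The complexity of computing KKT solutions of quadratic programs.
In \emph{STOC}, 2024. arXiv:2311.13738.

\bibitem{Ganzfried26} S.~Ganzfried.
Polynomial-time computation of extensive-form proper equilibria in two-player
zero-sum games. arXiv:2611.07089, 2026.

\bibitem{GJM11} J.~Garg, A.~X. Jiang, and R.~Mehta.
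Bilinear games: Polynomial time algorithms for rank based subclasses.
In \emph{WINE}, 2011. arXiv:1109.6182.

\bibitem{HL18} K.~A. Hansen and T.~B. Lund.
Computational complexity of proper equilibrium. In \emph{EC}, 2018.

\bibitem{HL21} K.~A. Hansen and T.~B. Lund.
Computational complexity of computing a quasi-proper equilibrium.
In \emph{FCT}, 2021. arXiv:2107.04300.

\bibitem{Hou26} Y.~Hou, Y.~Cao, and C.~Dang.
Characterization and computation of normal-form proper equilibria in
extensive-form games via the sequence-form representation. arXiv:2602.10524, 2026.

\bibitem{KM86} E.~Kohlberg and J.-F. Mertens.
On the strategic stability of equilibria. \emph{Econometrica}, 54(5), 1986.

\bibitem{KMS96} D.~Koller, N.~Megiddo, and B.~von Stengel.
Efficient computation of equilibria for extensive two-person games.
\emph{Games and Economic Behavior}, 14(2), 1996.

\bibitem{KTK80} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan.
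The polynomial solvability of convex quadratic programming.
\emph{USSR Computational Mathematics and Mathematical Physics}, 20(5), 1980.

\bibitem{Mertens95} J.-F. Mertens.
Two examples of strategic equilibrium. \emph{Games and Economic Behavior}, 8(2), 1995.

\bibitem{MM21} P.~Milgrom and J.~Mollner.
Extended proper equilibrium. \emph{Journal of Economic Theory}, article 105258, 2021.

\bibitem{MS08} P.~B. Miltersen and T.~B. S{\o}rensen.
Fast algorithms for finding proper strategies in game trees. In \emph{SODA}, 2008.

\bibitem{Myerson78} R.~B. Myerson.
Refinements of the Nash equilibrium concept.
\emph{International Journal of Game Theory}, 7(2), 1978.

\bibitem{Schrijver86} A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Sorensen12} T.~B. S{\o}rensen.
Computing a proper equilibrium of a bimatrix game. In \emph{EC}, 2012.

\bibitem{Yarotsky17} D.~Yarotsky.
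Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.

\bibitem{Zhang26} B.~H. Zhang, I.~Anagnostides, K.~Fragkia, M.-F. Balcan, and T.~Sandholm.
The complexity of proper equilibrium in extensive-form and polytope games.
arXiv:2602.10096, 2026.

\end{thebibliography}
\end{document}
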